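\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\Cov}{\mathop{\bf Cov\/}}
\newcommand{\Var}{\mathop{\bf Var\/}}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\title{Learning Nearly Ferromagnetic Boltzmann Machines:\\ Each Negative Edge Doubles the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresler, Koehler and Moitra showed that Ising models with latent variables and bounded Markov blankets can be learned in nearly quadratic time if every interaction is positive, and that with arbitrary signs the problem is as hard as sparse parity with noise. We determine how far their algorithmic result extends to models with only $t$ negative edges.

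The exponent of the running time is exponential in $t$. With $n$ observed variables, a statistical query algorithm of constant tolerance needs $\Omega(n^{2^t})$ queries, and under the usual assumption on sparse parity every algorithm needs time $n^{\Omega(2^t)}$. The exponent is $2^{\Omega(t)}$ even on graphs of degree five with weights $\pm1$. These bounds come from an analogue of Markov's theorem on negations: exactly $\lceil\log_2k\rceil$ negative edges are needed to represent all distributions near the uniform distribution on $k$ bits.

We also give a greedy algorithm that runs in time $O(n^{2^t+1}\log n)$, so the exponent $2^t$ is optimal up to an additive one. For Restricted Boltzmann Machines the exponent lies between $t+1$ and $t+2$. Negative edges are therefore exponentially more costly in deep models than in shallow ones.
\end{abstract}

\newpage

\section{Introduction}

\subsection{Background}

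When every spin of a sparse Ising model is observed, the signs of the interactions do not affect how hard the model is to learn \cite{Bresler,KM}. Latent variables change this. Summing them out leaves a Markov Random Field (MRF) with higher-order interactions, which can encode hard computational problems \cite{BMV}. General MRF algorithms \cite{HKM,KM} still apply, but the exponent of their running time grows with the order of the interactions.

Bresler, Koehler and Moitra \cite{BKM} found a dichotomy governed by the signs. If all weights and external fields are nonnegative, then under natural boundedness conditions the induced MRF on $n$ observed variables can be learned in time $O(n^2\log n)$. The size of the Markov blankets affects only the constant. This holds for Restricted Boltzmann Machines (RBMs) and also when the latent nodes are connected to each other. If the signs are arbitrary, then a constant number of latent nodes can hide a noisy parity on $k$ of the observed variables, and finding it is believed to take time $n^{\Omega(k)}$.

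Later work has enlarged the tractable side. Goel \cite{Goel} allowed external fields of either sign, as well as latent nodes whose edges are all negative. Goel, Klivans and Koehler \cite{GKK} allowed weights of both signs at one designated observed node. They also gave an algorithm for general RBMs whose exponent depends on the norms of the weights and on the accuracy. Bresler and Buhai \cite{BB} learned general RBMs in time $\widetilde O(n^{2^s+1})$, where $s$ bounds the number of latent nodes, of any signs, adjacent to a Markov blanket.

These results do not say how the dichotomy behaves between its two ends: \emph{how many negative edges does it take to make a ferromagnet hard to learn?} One might expect each negative edge to cost a fixed power of $n$, the price of guessing where it is. There is also a reason to hope for less. A model with $t$ negative edges is a mixture of $2^t$ ferromagnets, so the cost might be a factor that depends on $t$ alone. We show that both guesses are far too low.

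\subsection{Our Results}

We work in the setting of \cite{BKM}. The weights are bounded above and below, the Markov blankets have bounded size, and each node is joined to the members of its blanket by latent paths of bounded length. The only change is that each connected component may contain $t$ negative edges. The goal is to estimate the coefficients of the induced MRF to a small constant accuracy. Our main result is a lower bound.

\begin{theorem}[Informal]
Learning Ising models with latent variables and $t\ge1$ negative edges is as hard as detecting a noisy parity on $2^t$ of the $n$ variables, even if all external fields are nonnegative. Unconditionally, statistical query algorithms of constant tolerance need $\Omega(n^{2^t})$ queries.
\end{theorem}

\noindent The formal versions are Theorems~\ref{thm:hard} and~\ref{thm:sq}. The reduction also covers improper learning to total variation distance $1/3$. The greedy algorithm of \cite{BKM} makes $O(n^2)$ statistical queries of constant tolerance. Two negative edges raise the number of queries needed to $\Omega(n^4)$, and five raise it to $\Omega(n^{32})$.

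The lower bound rests on a result about representation. Call a weighted graph with $k$ observed nodes \emph{universal} if, by adjusting the external fields, it can produce exactly any distribution close enough to uniform on those nodes.

\begin{theorem}[Informal]
The least number of negative edges in a universal graph is $\lceil\log_2k\rceil$. Among RBMs it is $k-1$. Among graphs of degree at most five with weights $\pm1$ it is $\Theta(\log k)$.
\end{theorem}

\noindent This is proved in Theorems~\ref{thm:markov} and~\ref{thm:unit}. The last statement shows that the exponential growth does not depend on making the negative edges strong. The construction has two steps. First, the $t$ negative edges form an address that selects one of $2^t$ observed nodes. The nodes compete to be selected, which makes every interaction coefficient negative when the potential is written in $0/1$ variables. Second, positive edges can raise each of these coefficients by any positive amount, so we can move all of them to any values near zero.

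The closest earlier constructions are the parity gadget of \cite{BKM} and the mixtures of $r$ product distributions, due to Chen and Moitra \cite{CM}, that agree with the uniform distribution on moments up to order about $\sqrt r$. The first is an RBM, and we will see that no RBM with $t$ negative edges forces an exponent above $t+2$. Like the second, our gadget is a mixture, but its components are ferromagnets, and $r$ of them agree with the uniform distribution up to order $r-1$.

Next we show that the lower bound is essentially the truth.

\begin{theorem}[Informal]
Ising models with latent variables and $t$ negative edges can be learned from $O(\log n)$ samples in time $O(n^{2^t+1}\log n)$. For RBMs the time is $O(n^{t+2}\log n)$.
\end{theorem}

\noindent Theorem~\ref{thm:alg} gives the details. For general latent graphs and $t\ge1$ we know of no earlier algorithm whose exponent depends on $t$ alone. Influence need not be submodular, or even monotone, once an edge is negative. We use a different structural fact: in a connected Ising model with $t$ negative edges, at most $2^t$ spins can be pairwise uncorrelated. A greedy search may therefore see a Markov blanket as several unrelated pieces, but there are at most $2^t$ of them, and we can guess one node from each. We bound the number of greedy steps by entropy, as in \cite{Bresler,HKM}. The bounds are summarized below.

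\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Models with $t$ negative edges & Queries needed & Time achieved\\ \hline
Arbitrary latent graph & $\Omega(n^{2^t})$ & $O(n^{2^t+1}\log n)$\\
Degree five, weights $\pm1$ & $\Omega(n^{\lfloor 2^{t/13}\rfloor})$ for $t\ge13$ & $O(n^{2^t+1}\log n)$\\
RBM & $\Omega(n^{t+1})$ & $O(n^{t+2}\log n)$
\end{tabular}
\end{center}

\subsection{Further Discussion}

It is suggested in \cite{BKM} that ferromagneticity plays the role for Boltzmann machines that monotonicity plays for Boolean functions. Our results extend the analogy to negations. Markov \cite{Markov} proved that $\lceil\log_2(k+1)\rceil$ NOT gates suffice to compute any function of $k$ bits, and Blais et al.\ \cite{BCOST} showed that the exponent for learning circuits grows exponentially with the number of NOT gates. Markov's construction does not carry over directly, because a ferromagnetic gate correlates its own inputs. In fact a noiseless parity needs linearly many negative edges (Remark~\ref{rem:noiseless}).

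Several questions remain. Is the exponent $2^t$ or $2^t+1$? In particular, can a model with one negative edge be learned in nearly quadratic time? Is it enough for negative edges to be rare in each ball of fixed radius, rather than in each component? Finally, our results concern the exponent of $n$. The hard instances use parities whose bias is a small function of $t$, and the constant factor in our algorithm is very large and comes from a compactness argument. We do not know the right dependence on these parameters.

\section{Preliminaries}

An \emph{Ising model} $\mu(J,h)$ on a finite set $V$ gives $\sigma\in\{\pm1\}^V$ probability proportional to
\[ \exp\Big(\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big). \]
We call the exponent the \emph{log-weight}. The \emph{edges} are the pairs with $J_{uv}\neq0$, and an edge is \emph{negative} if $J_{uv}<0$. The nodes in $[n]\subseteq V$ are \emph{observed}, with spins $X_1,\dots,X_n$, and the others are \emph{latent}. The model is an \emph{RBM} if every edge joins an observed node to a latent node.

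We write $\chi_S(x)=\prod_{i\in S}x_i$ and $f=\sum_S\hat f(S)\chi_S$. The \emph{potential} of the model is the function $p$, defined up to an additive constant, with $\Pr(X=x)\propto e^{p(x)}$. For observed $i$, let $\cN(i)$ be the set of other observed nodes joined to $i$ by a path with no observed node in its interior. Given $X_{\cN(i)}$, the spin $X_i$ is independent of the remaining observed spins.

\begin{defn}
A model is \emph{$(\alpha,\beta)$-nondegenerate} if $|J_{uv}|\ge\alpha$ on every edge and $\sum_v|J_{uv}|+|h_u|\le\beta$ at every node. The class $\cM_t(\alpha,\beta,d,\ell)$ consists of the $(\alpha,\beta)$-nondegenerate models such that:
\begin{enumerate}
\item[(1)] $|\cN(i)|\le d$ for every observed $i$, and every $j\in\cN(i)$ is joined to $i$ by a path of length at most $\ell$ with no observed node in its interior;
\item[(2)] every connected component contains at most $t$ negative edges.
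\end{enumerate}
An algorithm \emph{learns the potential to error $\epsilon$} if, from independent samples of $X$, it outputs a polynomial whose coefficient of $\chi_S$ is within $\epsilon$ of $\hat p(S)$ for every $S\ne\emptyset$.
\end{defn}

For $t=0$ and nonnegative fields, this is the problem solved in \cite{BKM}. Conditioning on some spins turns their edges into fields and preserves nondegeneracy. In a nondegenerate model, the conditional mean of a spin given any others lies in $[-\tanh\beta,\tanh\beta]$, so every pattern on $s$ spins has probability at least $(1+e^{2\beta})^{-s}$.

\begin{defn}
For distinct $u,v$ let $\partial_{uv}f=\sum_{S\ni u,v}\hat f(S)\chi_{S\setminus\{u,v\}}$. A function $F:\{\pm1\}^V\to(0,\infty)$ is \emph{log-supermodular} if $\partial_{uv}\log F\ge0$ everywhere, for all $u\neq v$. The graph $G(F)$ joins $u$ and $v$ when $\partial_{uv}\log F$ is not identically zero.
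\end{defn}

An Ising model with no negative edges is log-supermodular, whatever its fields. We use the following classical facts.

\begin{theorem}[\cite{FKG,KR}]\label{thm:fkg}
Under a log-supermodular distribution, any two increasing functions have nonnegative covariance. Log-supermodularity is preserved by fixing coordinates and by summing them out.
\end{theorem}

\section{Uncorrelated Spins in Models with Few Negative Edges}

We begin with a strict form of the FKG inequality. Statements of this kind are known (see \cite{Fallat}), and the proof is short.

\begin{lemma}\label{lem:strict}
Let $\sigma$ have law proportional to a log-supermodular function $F$. If $u$ and $v$ lie in the same component of $G(F)$, then $\Cov(\sigma_u,\sigma_v)>0$.
\end{lemma}
\begin{proof}
For any set $W$ containing neither $u$ nor $v$,
\[ \Cov(\sigma_u,\sigma_v)=\E\big[\Cov(\sigma_u,\sigma_v\mid\sigma_W)\big]+\Cov\big(\E[\sigma_u\mid\sigma_W],\E[\sigma_v\mid\sigma_W]\big). \]
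Both conditional means are increasing in $\sigma_W$, by Theorem~\ref{thm:fkg} applied with all but one coordinate of $W$ fixed. Hence both terms are nonnegative. If $uv$ is an edge of $G(F)$, take $W=V\setminus\{u,v\}$. The conditional covariance has the sign of $\partial_{uv}\log F$, so the first term is positive. If instead $W=\{w\}$, the second term equals $\Cov(\sigma_u,\sigma_w)\Cov(\sigma_w,\sigma_v)/\Var(\sigma_w)$. So positivity propagates along paths.
\end{proof}

\begin{lemma}\label{lem:obtuse}
Let $F$ be log-supermodular, let $\gamma_1,\dots,\gamma_t>0$, and let $\sigma$ have law proportional to
$F(\sigma)\exp(-\sum_{s=1}^t\gamma_s\sigma_{u_s}\sigma_{v_s})$.
Then $|I|\le2^t$ for every set $I$ of nodes satisfying either of the following:
\begin{enumerate}
\item[(a)] distinct spins in $I$ have negative covariance;
\item[(b)] distinct spins in $I$ have zero covariance, and $I$ lies in one component of the graph obtained by adding the edges $u_sv_s$ to $G(F)$.
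\end{enumerate}
\end{lemma}
\begin{proof}
Choose $g_s$ with $\cosh(2g_s)=e^{2\gamma_s}$. Then
\[ \exp(-\gamma_s\sigma_{u_s}\sigma_{v_s})\ \propto\sum_{c_s=\pm1}\exp\big(g_sc_s(\sigma_{u_s}-\sigma_{v_s})\big). \]
So there is a random label $c\in\{\pm1\}^t$ such that, given $c$, the law of $\sigma$ is proportional to $F$ times the exponential of a linear function. This law is log-supermodular with graph $G(F)$. Put $\phi_i(c)=\E[\sigma_i\mid c]-\E[\sigma_i]$. Then
\begin{equation}\label{eq:total}
\Cov(\sigma_i,\sigma_j)=\E\big[\Cov(\sigma_i,\sigma_j\mid c)\big]+\E[\phi_i\phi_j].
\end{equation}
The $\phi_i$ lie in the space of mean-zero functions of $c$, which has dimension $2^t-1$. A Euclidean space of this dimension contains at most $2^t$ vectors with pairwise negative inner products. In case (a), the first term on the right of \eqref{eq:total} is nonnegative, so $\E[\phi_i\phi_j]<0$ and we are done. In case (b), Lemma~\ref{lem:strict} gives the same conclusion provided that $I$ lies in one component of $G(F)$.

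We can always arrange this by changing signs. The function $\log F$ is a sum of functions of the separate components of $G(F)$. Flipping all spins in one component therefore preserves log-supermodularity and the graph $G(F)$, and it preserves zero covariances. Contract the components and choose a spanning forest of the multigraph formed by the edges $u_sv_s$. Color the forest properly with two colors and flip the components of one color. Every forest edge becomes positive. Absorb all edges that have become positive into $F$. At most $t$ negative edges remain, and $I$ now lies in one component of $G(F)$.
\end{proof}

The algorithm needs a version of part (b) that is uniform in the size of the model.

\begin{theorem}\label{thm:cov}
For all $\alpha,\beta>0$ and integers $N,t$ there is $\delta=\delta(\alpha,\beta,N,t)>0$ with the following property. Let $I$ be a set of $2^t+1$ nodes in an $(\alpha,\beta)$-nondegenerate model. Suppose that $I$ lies in a connected subgraph with at most $N$ nodes, and that the component containing $I$ has at most $t$ negative edges. Then $|\Cov(\sigma_i,\sigma_j)|\ge\delta$ for some distinct $i,j\in I$.
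\end{theorem}
\begin{proof}
Discard the other components. Let $Y$ consist of the nodes of the subgraph and the endpoints of the negative edges, so $|Y|\le N+2t$. The law of $\sigma_Y$ is proportional to
\[ F_0(\sigma_Y)\exp\Big(\sum_{\{u,v\}\subseteq Y}J_{uv}\sigma_u\sigma_v\Big), \]
where $F_0$ collects the fields and the other edges, summed over the spins outside $Y$. Those edges are positive, so $F_0$ is log-supermodular by Theorem~\ref{thm:fkg}. Flipping one spin changes $\log F_0$ by at most $2\beta$, so after rescaling $|\log F_0|\le2\beta|Y|$.

Up to relabeling there are finitely many choices of $Y$, $I$ and the signed graph on $Y$. Fix one. Consider all pairs $(F_0,J)$ in which $F_0$ is log-supermodular, $|\log F_0|\le2\beta|Y|$, and $J$ has this signed graph with weights of absolute value in $[\alpha,\beta]$. They form a compact set, on which $\max_{i\ne j\in I}|\Cov(\sigma_i,\sigma_j)|$ is continuous. Absorbing the positive edges into $F_0$ and applying Lemma~\ref{lem:obtuse}(b) shows that this maximum never vanishes. So it has a positive minimum.
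\end{proof}

\section{Representing MRFs with Few Negative Edges}

Throughout this section there are $k\ge2$ observed nodes.

\begin{defn}
An interaction matrix $J$ is \emph{universal on $k$ bits} if there are a neighborhood $\mathcal U$ of the uniform distribution on $\{\pm1\}^k$ and a continuous map $Q\mapsto h(Q)$ on $\mathcal U$ such that the observed spins of $\mu(J,h(Q))$ have law exactly $Q$.
\end{defn}

We will use the $0/1$ variables $y_v=(1-\sigma_v)/2$. The monomial $y_B=\prod_{v\in B}y_v$ indicates that all spins in $B$ equal $-1$. Write $f[S]$ for the coefficient of $y_S$ in the multilinear expansion of $f$, so that
\begin{equation}\label{eq:basis}
f[S]=(-2)^{|S|}\sum_{T\supseteq S}\hat f(T).
\end{equation}

\begin{defn}
A model with potential $\Phi$ is \emph{repulsive} if $\Phi[S]<0$ for every $S\subseteq[k]$ with $|S|\ge2$.
\end{defn}

This is an open condition on $\Phi$, and it is unaffected by adding an affine function.

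\subsection{From Repulsive Models to Universal Ones}

One latent node with positive edges can approximate any positive multiple of $y_B$. The zero-temperature form of this fact is standard in optimization by graph cuts \cite{FD}.

\begin{lemma}\label{lem:unit}
Let $w,\lambda>0$. Join a new node $z$ to every node of a set $B$ with weight $w$, and give it the field $w|B|-\frac12\log\lambda$. Let $N_B$ be the number of spins in $B$ equal to $+1$. Then the conditional odds of $z=-1$ are $\lambda e^{-4wN_B}$, and summing out $z$ adds to the log-weight an affine function of $\sigma_B$ plus
\[ \log\big(1+\lambda e^{-4wN_B}\big). \]
As $w\to\infty$, this term tends to $\log(1+\lambda)\,y_B$.
\end{lemma}
\begin{proof}
The total field on $z$ is $\theta=2wN_B-\frac12\log\lambda$. The odds are $e^{-2\theta}$, and $\log(e^\theta+e^{-\theta})=\theta+\log(1+e^{-2\theta})$.
\end{proof}

\begin{lemma}\label{lem:complete}
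Any repulsive model can be made universal by adding latent nodes that are joined only to observed nodes, with positive weights. The old latent nodes keep their fields, and the new ones have positive fields.
\end{lemma}
\begin{proof}
Vectors in this proof are indexed by the sets $S\subseteq[k]$ with $|S|\ge2$, and we use the maximum norm. Let $\Phi$ be the potential, put $c^*_S=-\Phi[S]>0$, and let $\mathcal B$ be the closed ball around $c^*$ of radius $\rho=\frac12\min_Sc^*_S$. Given $c\in\mathcal B$, attach to each $S$ the node of Lemma~\ref{lem:unit} with $\lambda=e^{c_S}-1$. Write the coefficients of the $y_S$ in the new potential as
\[ -c^*+c+e_w(c). \]
The function $\log(1+(e^{c_S}-1)e^{-4wN_S})$ equals $c_S$ when $N_S=0$. When $N_S\geq1$, both it and its derivative in $c_S$ are $O(e^{-4w})$ on $\mathcal B$. So we may fix $w$ large enough that $\|e_w\|\le\rho/2$ on $\mathcal B$, the map $e_w$ is $\frac12$-Lipschitz, and all new fields are positive.

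For $Q$ near uniform, the vector $v_S=(\log Q)[S]$ has norm at most $\rho/2$. Then $c\mapsto c^*+v-e_w(c)$ is a contraction of $\mathcal B$, and its fixed point depends continuously on $Q$. At the fixed point, the new potential differs from $\log Q$ by an affine function. We cancel it using the observed fields.
\end{proof}

\subsection{The Exact Number of Negative Edges}

It remains to build repulsive models. Given pairs of nodes $(a_1,b_1),\dots,(a_t,b_t)$ and an address $c\in\{\pm1\}^t$, let
\[ B_c=\{b_s:c_s=+1\}\cup\{a_s:c_s=-1\}. \]
We use the same letter for a node and its spin. If $b=-a$, the number of $+1$ spins in $B_c$ is the Hamming distance between $a$ and $c$.

\begin{lemma}\label{lem:decoder}
If $k\le2^t$, there is a repulsive model with $t$ negative edges and nonnegative latent fields.
\end{lemma}
\begin{proof}
Identify the observed nodes with $k$ distinct addresses. The latent nodes are $a_s,b_s$ for $s\in[t]$, with field $0$, and $z_c$ for $c\in\{\pm1\}^t$, with field $w(t-1)$. The edges are as follows:
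\begin{enumerate}
\item[(1)] $a_s$ is joined to $b_s$ with weight $-W$;
\item[(2)] $z_c$ is joined to each node of $B_c$ with weight $w$;
\item[(3)] $z_c$ is joined to each observed node $i\ne c$ with weight $1$.
\end{enumerate}
We compute the potential as $W\to\infty$ and then $w\to\infty$. The first limit forces $b=-a$. If $D(a,c)$ denotes Hamming distance, the part of the log-weight involving $w$ is then $w\sum_c(2D(a,c)-1)z_c$. For each $a$, this is uniquely maximized by setting $z_a=-1$ and $z_c=+1$ for $c\ne a$. The maximum value does not depend on $a$. In this configuration, the observed node $i$ feels the field $\sum_{c\ne i}z_c$, which is $2^t-1$ if $i=a$ and $2^t-3$ otherwise. Summing over $a$, the limiting potential is an affine function plus
\[ \log\Big(\sum_{i=1}^ke^{2x_i}+2^t-k\Big)=\text{const}+\log\Big(1-\xi\sum_{i=1}^ky_i\Big),\qquad \xi=\frac{e^2-e^{-2}}{ke^2+2^t-k}<\frac1k. \]
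The last logarithm equals $-\sum_{r\ge1}\frac{\xi^r}{r}(\sum_iy_i)^r$, in which every nonconstant monomial $y_S$ has a strictly negative coefficient. By openness, the model is repulsive for some finite $w$ and $W$.
\end{proof}

\begin{lemma}\label{lem:rbm}
There is a repulsive RBM with $k-1$ negative edges and nonnegative latent fields.
\end{lemma}
\begin{proof}
Let $\omega=1-e^{-4}$ and choose $w>0$ with $e^{4w}=1+\omega/k$. For $i=1,\dots,k-1$, create a latent node joined to $i$ with weight $-1$ and to every $j>i$ with weight $w$. For any small $\lambda>0$, a suitable positive field on this node makes its contribution to the potential an affine function plus
\[ \log\Big(1+\lambda(1-\omega y_i)\prod_{j>i}\big(1+\tfrac{\omega}{k}y_j\big)\Big). \]
Let $\Phi$ be the resulting potential. If $|S|\ge2$ and $i=\min S$, then
\[ \Phi[S]=\lambda\Big(\frac\omega k\Big)^{|S|-1}\Big((i-1)\frac\omega k-\omega\Big)+O(\lambda^2), \]
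which is negative for small $\lambda$.
\end{proof}

\begin{theorem}\label{thm:markov}
The least number of negative edges in an interaction matrix that is universal on $k$ bits is $\lceil\log_2k\rceil$. Among RBMs it is $k-1$. Both values are attained with nonnegative latent fields.
\end{theorem}
\begin{proof}
The constructions follow from Lemmas~\ref{lem:complete}, \ref{lem:decoder} and~\ref{lem:rbm}. Conversely, a universal matrix with $t$ negative edges represents $Q(x)=2^{-k}(1-\eta\sum_{i<j}x_ix_j)$ for small $\eta>0$. All pairs have negative covariance under $Q$, so $k\le2^t$ by Lemma~\ref{lem:obtuse}(a).

In an RBM with at most $k-2$ negative edges, two observed nodes $i,j$ meet no negative edge. Conditioning on the other observed nodes leaves a model with no negative edges, so the potential satisfies $\partial_{ij}p\ge0$. But $\partial_{ij}\log Q=-\eta+O(\eta^2)<0$.
\end{proof}

Taking $Q$ to be uniform gives a connected model with $t$ negative edges and $2^t$ independent spins. So the number $2^t+1$ in Theorem~\ref{thm:cov} cannot be lowered.

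\begin{remark}\label{rem:noiseless}
The restriction to distributions near uniform is necessary. By the proof of Lemma~\ref{lem:obtuse}, a limit of observed laws of models with $t$ negative edges is a mixture of $2^t$ limits of log-supermodular distributions. The support of each is a sublattice of the cube. A sublattice on which the parity is constant has height at most $k/2$, and being distributive it has at most $2^{k/2}$ elements. Hence the uniform distribution on $\{x:\chi_{[k]}(x)=1\}$ is such a limit only if $t\ge k/2-1$.
\end{remark}

\subsection{Unit Weights and Bounded Degree}

The negative edges in Lemma~\ref{lem:decoder} act as hard constraints, and their weight grows with $k$. In this subsection we remove the need for large weights, at the price of allowing fields of both signs. With weak edges the address is noisy, so we restrict it to an error-correcting code. At first this gives only pairwise repulsion.

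\begin{lemma}\label{lem:code}
Let $t\ge13$, $k=\lfloor2^{t/13}\rfloor$ and $\tanh g>3/4$. There is an Ising model with $t$ negative edges, each of weight $-g$, containing $k$ spins whose pairwise covariances are negative.
\end{lemma}
\begin{proof}
Start with $t$ disjoint edges $a_sb_s$ of weight $-g$ and no fields. Each spin is unbiased, and $\Pr(a_s=b_s=-1)=(1-\tanh g)/4<1/16$. The binary entropy of $1/3$ is less than $12/13$, so the Gilbert--Varshamov bound gives a set $\mathcal C$ of $k$ addresses at pairwise distance at least $t/3$. If distinct $c,c'\in\mathcal C$ are at distance $D$, then
\[ \E[y_{B_c}y_{B_{c'}}]<2^{-(t-D)}16^{-D}\le2^{-2t}=\E[y_{B_c}]\E[y_{B_{c'}}]. \]
Fix $\lambda>0$ so small that these covariances stay negative when the law of $(a,b)$ is reweighted by $\prod_{c\in\mathcal C}(1+\lambda y_{B_c})$. Attach a node $z_c$ to each $B_c$ as in Lemma~\ref{lem:unit}, and cancel the affine terms with fields. As $w\to\infty$, the law of $(a,b)$ tends to the reweighted law. Given $(a,b)$ the $z_c$ are independent, with means tending to $1-\frac{2\lambda}{1+\lambda}y_{B_c}$. So they have negative covariances for large $w$.
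\end{proof}

The next lemma turns pairwise repulsion into repulsion of every order. Positive edges alone can make the coefficients of odd order negative. For even order, we couple monomials of odd degree to the negatively correlated spins and use the second-order term.

\begin{lemma}\label{lem:boot}
Let $\nu$ be an Ising model containing spins $z_1,\dots,z_k$ whose pairwise covariances are negative. Declare all of its nodes latent. By adding $k$ observed nodes, further latent nodes and positive edges, and changing fields, we can obtain a repulsive model.
\end{lemma}
\begin{proof}
Call a function \emph{attractive} if it is an affine function plus a nonnegative combination of products $\prod_{v\in B}(1-\sigma_v)$ and $\prod_{v\in B}(1+\sigma_v)$. By Lemma~\ref{lem:unit} and its mirror image under a global spin flip, the allowed operations can add any attractive function to the log-weight, up to an arbitrarily small error. By openness we may ignore this error.

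For $S\subseteq[k]$ of odd size, write $z_S=z_{\min S}$ and $\bar z_S=\E_\nu[z_S]\in(-1,1)$. The following function is attractive:
\begin{align*}
\Psi_S&=\frac{1-\bar z_S}{2}(1+z_S)\prod_{i\in S}(1+x_i)+\frac{1+\bar z_S}{2}(1-z_S)\prod_{i\in S}(1-x_i)-(1-\bar z_Sz_S)\\
&=(z_S-\bar z_S)\sum_{\substack{T\subseteq S\\|T|\text{ odd}}}\chi_T(x)+(1-\bar z_Sz_S)\sum_{\substack{\emptyset\ne T\subseteq S\\|T|\text{ even}}}\chi_T(x).
\end{align*}
For small $\theta\in(0,1)$ we add $\Psi+\Psi'$ to the log-weight, where
\[ \Psi=\sum_{|S|\text{ odd}}\theta^{2|S|+1}\Psi_S,\qquad \Psi'=\sum_{|S|\text{ odd}}\theta^{2|S|+2}\prod_{i\in S}(1+x_i). \]
The resulting potential is $\Phi=\Psi'+\log\E_\nu[e^{\Psi}]$.

For functions of $x$ define $\|f\|=\sum_T|\hat f(T)|\theta^{-2|T|}$. This norm is submultiplicative because $|S\triangle T|\le|S|+|T|$, so we may expand $\exp$ and $\log$ in power series. In the next two displays, $O(\cdot)$ refers to this norm, with constants independent of $\theta$. For each value of the latent spins,
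\[ \Psi=\theta A+O(\theta^3),\qquad\text{where }A=\sum_{|S|\text{ odd}}(z_S-\bar z_S)\theta^{2|S|}\chi_S=O(1). \]
Since $\E_\nu[A]=0$, we get
\[ \Phi=\Psi'+\frac{\theta^2}{2}\E_\nu[A^2]+O(\theta^3)=\theta^2\sum_{U\ne\emptyset}\Gamma_U\,\theta^{2|U|}\chi_U+O(\theta^3). \]
Here $\Gamma_U=1$ when $|U|$ is odd, from the leading terms of $\Psi'$. When $|U|$ is even, $\Gamma_U=\frac12\sum\Cov_\nu(z_S,z_T)$, summed over the ordered partitions of $U$ into two sets $S,T$ of odd size. Pairs $S,T$ that intersect contribute only $O(\theta^4)$ to $\E_\nu[A^2]$. Disjoint sets have different minima, so $\Gamma_U<0$ when $|U|$ is even.

By the definition of the norm, $\hat\Phi(U)=\theta^{2|U|+2}(\Gamma_U+O(\theta))$ for $U\neq\emptyset$. Now \eqref{eq:basis} gives
\[ \Phi[U]=(-2)^{|U|}\theta^{2|U|+2}\big(\Gamma_U+O(\theta)\big), \]
which is negative for both parities of $|U|$ once $\theta$ is small.
\end{proof}

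To reduce the degrees and the positive weights, we replace each node by a large grid and let the phase of the grid act as its spin. Phase gadgets of this kind are familiar from the hardness of approximate counting \cite{Sly}. We use the following facts about the square lattice, for which \cite{FV} is a general reference.

\begin{theorem}[\cite{Aizenman,Higuchi,Yang}]\label{thm:grid}
Consider the Ising model on $\mathbb Z^2$ with all weights $1$ and no field. The measures on growing square boxes with free boundary converge to $\frac12(\mu^++\mu^-)$. Here $\mu^+$ is translation invariant and mixing, $\mu^-$ is its image under the spin flip, and each spin has mean $m=(1-(\sinh 2)^{-4})^{1/8}>0.999$ under $\mu^+$.
\end{theorem}

Define an \emph{ideal cloud} to be a uniform sign $s$ together with finitely many spins, called \emph{ports}, which given $s$ are independent with mean $ms$. By Theorem~\ref{thm:grid}, widely separated sites of a large finite box approximate the law of the ports as closely as we like.

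\begin{theorem}\label{thm:unit}
Let $t\ge13$ and $k=\lfloor2^{t/13}\rfloor$. There is a graph of maximum degree five, with $t$ edges of weight $-1$ and all other edges of weight $+1$, that is universal on $k$ bits using fields in $[-1,1]$.
\end{theorem}
\begin{proof}
Define $g$ by $\tanh g=m^2\tanh1$, which exceeds $3/4$. Lemmas~\ref{lem:code}, \ref{lem:boot} and~\ref{lem:complete} give a universal matrix $J$ with $t$ negative edges, each of weight $-g$. Let $\mathcal B\subseteq\mathcal U$ be a closed ball of some radius $\rho$ around the uniform distribution, in the affine space of vectors with sum one. The fields $h(Q)$ are bounded on $\mathcal B$.

Replace each node $v$ by an independent ideal cloud with sign $s_v$, and connect the clouds as follows, never using a port twice.
\begin{enumerate}
\item[(1)] For a negative edge $uv$, join a port of $u$ to a port of $v$ with weight $-1$. Averaging over the ports gives a factor proportional to $1-m^2(\tanh1)s_us_v$, hence to $e^{-gs_us_v}$.
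\item[(2)] A path of $r$ edges of weight $1$ between two ports acts in the same way as a weight $g_r=\artanh(m^2\tanh^r1)$. For a positive edge $uv$, use $\lfloor J_{uv}/g_r\rfloor$ such paths.
\item[(3)] Put the field $\artanh(m^{-1}\tanh(h_v(Q)/N))$ on each of $N$ ports of $v$. Together these act as the field $h_v(Q)$ on $s_v$. Choose $N$ so that they lie in $[-1,1]$ for all $Q\in\mathcal B$.
\item[(4)] If $v$ is observed, make one further port of $v$ observed. All other nodes are latent.
\end{enumerate}
The signs now have law $\mu(J',h(Q))$, where $J'$ is within $g_r$ of $J$ entrywise, and $g_r\to0$ as $r\to\infty$. The observed ports are copies of their signs, each flipped independently with probability $(1-m)/2$. This noise acts on distributions by an invertible linear map $\mathcal T$ that fixes the uniform distribution. So for large $r$ the observed law is uniformly close to $\mathcal TQ$ on $\mathcal B$.

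Fix such an $r$ and replace the ideal clouds by finite boxes. The factors from (1)--(3) are bounded above and below uniformly on $\mathcal B$, so we can choose the boxes to make the observed law $P(Q)$ satisfy
\[ \|\mathcal T^{-1}P(Q)-Q\|\le\rho/2\qquad\text{for all }Q\in\mathcal B. \]
The graph has maximum degree five and does not depend on $Q$.

It remains to make the representation exact. The fields $h(Q)$ from Lemma~\ref{lem:complete} are smooth in $Q$, by the implicit function theorem. Also $P(Q)$ is a smooth function of these fields, of $J'$ in the ideal model, and of the laws of the ports once $r$ is fixed. Both approximations above therefore hold for first derivatives in $Q$ as well, and we may assume that $Q\mapsto\mathcal T^{-1}P(Q)-Q$ is $\frac12$-Lipschitz. For $Q_0$ within $\rho/2$ of uniform, the map $Q\mapsto Q_0+Q-\mathcal T^{-1}P(Q)$ is then a contraction of $\mathcal B$. Its fixed point is continuous in $Q_0$ and satisfies $P(Q)=\mathcal TQ_0$. The distributions $\mathcal TQ_0$ fill a neighborhood of the uniform distribution.
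\end{proof}

\section{Hardness of Learning with Few Negative Edges}

\begin{defn}
Fix $\eta_0\in(0,1)$. In \emph{$k$-parity testing} we receive samples either from the uniform distribution on $\{\pm1\}^n$, or from the distribution $2^{-n}(1+\eta_0\chi_S(x))$ for an unknown set $S$ of size $k$. We must decide which, with success probability $2/3$.
\end{defn}

When $n\in S$, the last coordinate is a noisy parity of $k-1$ others. The \emph{sparse parity assumption}, which is also the basis of the hardness results in \cite{BKM}, says that the problem requires time $n^{\Omega(k)}$. Known improvements on exhaustive search, such as \cite{Valiant}, save only a constant factor in the exponent.

We treat three families of models at once, each with its own value of $k$:
\begin{enumerate}
\item[(A)] models with nonnegative fields, with $t\ge1$ and $k=2^t$;
\item[(B)] models of degree at most five with weights $\pm1$ and fields in $[-1,1]$, with $t\ge13$ and $k=\lfloor2^{t/13}\rfloor$;
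\item[(C)] RBMs with nonnegative fields, with $t\ge1$ and $k=t+1$.
\end{enumerate}
To keep the observed fields nonnegative we plant the parity in a biased product distribution. For $b\in[0,1)$ and $\eta\in(0,1)$ define
\[ \pi(x)=\prod_{i=1}^n\frac{1+bx_i}{2},\qquad \varphi_S(x)=\prod_{i\in S}\frac{(1-b)x_i}{1+bx_i},\qquad \pi_S=\pi\cdot(1+\eta\varphi_S). \]
Each factor of $\varphi_S$ has mean zero under $\pi$ and absolute value at most one. So for nonempty $S$ the function $\pi_S$ is a distribution, and the $\varphi_S$ are orthogonal in $L^2(\pi)$ with norm at most one.

\begin{lemma}\label{lem:plant}
Fix one of the three families and $t$. There are constants $b,\eta,\alpha,\beta,\ell$ and $\epsilon>0$ such that for all $n$ and all $S\subseteq[n]$ of size $k$:
\begin{enumerate}
\item[(1)] $\pi$ and $\pi_S$ are the observed laws of models in the family that belong to $\cM_t(\alpha,\beta,k-1,\ell)$ and have at most $t$ negative edges in total;
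\item[(2)] the potential $p$ of $\pi_S$ satisfies $|\hat p(S)|>2\epsilon$;
\item[(3)] a randomized linear-time map, independent of $S$, sends the uniform distribution to $\pi$ and sends $2^{-n}(1+\eta_0\chi_S)$ to $\pi_S$.
\end{enumerate}
In family (B) we may take $\alpha=1$ and $\beta=6$.
\end{lemma}
\begin{proof}
Take the universal matrix of Theorem~\ref{thm:markov} or Theorem~\ref{thm:unit}, with observed nodes $S$. Shrink $\mathcal U$ so that $h(Q)$ is bounded on it. In family (B) let $b=0$. Otherwise let $b$ be a dyadic rational with $\artanh b\ge|h_i(Q)|$ for all $i\in S$ and $Q\in\mathcal U$. For small $\eta$, the distribution $Q\propto1+\eta\varphi_S$ on $\{\pm1\}^S$ lies in $\mathcal U$. Represent it, add the other $n-k$ observed nodes as isolated nodes, and add $\artanh b$ to every observed field. The observed law is then $\pi_S$. The law $\pi$ needs no edges. This proves (1).

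The potential of $\pi_S$ is an affine function plus $\log(1+\eta\varphi_S)$, so $\hat p(S)=\eta(1+b)^{-k}+O(\eta^2)$. Fix a small $\eta$ for which this is nonzero and $\eta/\eta_0<1$ is a dyadic rational. This gives (2).

For (3), replace the sample by a uniform one with probability $1-\eta/\eta_0$. Then reset each coordinate to $+1$ independently with probability $b$. On one coordinate, the second step sends the measure $\frac12$ to $\frac{1+bx_i}{2}$ and the signed measure $\frac{x_i}{2}$ to $\frac{(1-b)x_i}{2}$, as required.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix one of the three families, $t$, and the constants of Lemma~\ref{lem:plant}. Suppose that an algorithm runs in time $T(n)$ and, for every model of the family in $\cM_t(\alpha,\beta,k-1,\ell)$, with probability $2/3$ either
\begin{enumerate}
\item[(1)] learns the potential to error $\epsilon$, or
\item[(2)] outputs a circuit computing a nonnegative function whose normalization is within total variation distance $1/3$ of the observed law,
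\end{enumerate}
where the task is the same for all models. Then $k$-parity testing can be solved in time $\widetilde O(T(rn)+n)$ for a constant $r$. In particular, under the sparse parity assumption both tasks require time $n^{\Omega(2^t)}$ in family (A), $n^{2^{\Omega(t)}}$ in family (B), and $n^{\Omega(t)}$ in family (C).
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:plant}(3) it suffices to distinguish $\pi$ from an unknown $\pi_S$. The potential of $\pi$ is affine. So for task (1) we take $r=1$ and check whether some output coefficient of degree $k$ exceeds $\epsilon$ in absolute value.

For task (2), note that the total variation distance between $\pi$ and $\pi_S$ is a positive constant independent of $n$ and $S$. So for some constant $r$ the laws $P_0=\pi^{\otimes r}$ and $P_1=\pi_S^{\otimes r}$ admit an event $A$ with $P_0(A)\le10^{-4}$ and $P_1(A)\ge1-10^{-4}$. Both laws come from disjoint unions of models, which stay in the class. We sample from the unknown one by concatenating $r$ samples. Run the learner, let $Q$ be its normalized output, and put $\Lambda=Q/P_0$. Draw a fresh $Z$ from the unknown law and an independent $Z'$ from $P_0$. We can test whether $\Lambda(Z)>\Lambda(Z')$ without knowing the normalizing constant.

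If the unknown law is $P_0$, this happens with probability at most $1/2$ by symmetry. Suppose it is $P_1$ and the learner succeeds. Then
\[ P_1(\Lambda<100)\le P_1(A^c)+Q(A\cap\{\Lambda<100\})+\tfrac13\le10^{-4}+10^{-2}+\tfrac13, \]
while $P_0(\Lambda\ge100)\le1/100$ by Markov's inequality. So $\Lambda(Z)>\Lambda(Z')$ with probability at least $0.64$. A constant number of fresh pairs separates the two cases, and a constant number of runs of the learner makes it likely that one succeeds.
\end{proof}

The instances for task (2) have $t$ negative edges in each of $r$ components. With $t$ negative edges in total, the same proof gives hardness at distance $1/(3r)$: learn one copy and take the $r$-fold product of the output.

A \emph{statistical query} of tolerance $\tau$ \cite{Kearns} specifies a function $\psi:\{\pm1\}^n\to[-1,1]$ and receives any number within $\tau$ of $\E[\psi(X)]$. The usual orthogonality argument for parities \cite{BFJKMR} now gives an unconditional bound.

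\begin{theorem}\label{thm:sq}
In the setting of Theorem~\ref{thm:hard}, suppose an algorithm learns the potential to error $\epsilon$ with probability $2/3$ using $q$ statistical queries of tolerance $\tau$. Then $q\ge\frac{\tau^2}{3}\binom nk$.
\end{theorem}
\begin{proof}
For any query $\psi$, Bessel's inequality gives
\[ \sum_{|S|=k}\big(\E_{\pi_S}[\psi]-\E_\pi[\psi]\big)^2=\eta^2\sum_{|S|=k}\E_\pi[\psi\varphi_S]^2\le1. \]
So $\E_\pi[\psi]$ is a valid answer under $\pi_S$ for all but at most $\tau^{-2}$ sets $S$. Let the oracle give this answer whenever it is valid. For uniformly random $S$, the runs on $\pi$ and on $\pi_S$ with the same random bits differ with probability at most $q\tau^{-2}/\binom nk$. The algorithm distinguishes the two laws with probability $2/3$, so this quantity is at least $1/3$.
\end{proof}

\section{A Greedy Algorithm with Nearly Optimal Exponent}

The algorithm maintains a candidate blanket $S_i$ for every observed node. In one step, node $i$ may adopt $K$ nodes together with their own candidate blankets. We write $H$ for entropy in nats, $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, and $\widetilde H,\widetilde{\E}$ for empirical quantities.

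\medskip
\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Algorithm 1:} {\sc MergeBlankets}$(K,R)$

\vspace{-.2cm}
\noindent\rule{\textwidth}{0.4pt}
\begin{enumerate}\itemsep0pt\small
\item Set $S_i:=\emptyset$ for all $i\in[n]$.
\item Repeat for $R$ rounds:
\begin{enumerate}
\item For $i\in[n]$ and $T\subseteq[n]$ with $|T|\le K$, let $C_i(T):=\big(S_i\cup T\cup\bigcup_{u\in T}S_u\big)\setminus\{i\}$.
\item For all $i$ simultaneously, replace $S_i$ by a set $C_i(T)$ that minimizes $\widetilde H(X_i\mid X_{C_i(T)})$.
\end{enumerate}
\item Let $f_i(x):=\artanh\widetilde{\E}[X_i\mid X_{S_i}=x_{S_i}]$.
\item Return the polynomial whose coefficient of $\chi_S$ is $\hat f_i(S\setminus\{i\})$, where $i=\min S$.
\end{enumerate}
\vspace{-.3cm}
\noindent\rule{\textwidth}{0.4pt}
\medskip

Fix a model in $\cM_t(\alpha,\beta,d,\ell)$. In general we take $K=2^t$ and let $\delta=\delta(\alpha,\beta,K\ell+1,t)$ be given by Theorem~\ref{thm:cov}. For RBMs we take $K=t+1$ and $\delta=\delta(\alpha,\beta,3,0)$. In both cases set
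\[ \kappa=\frac{\delta^2}{7K^3},\qquad R=\Big\lceil\frac{d+1}{\kappa}\Big\rceil,\qquad L=(K+1)^R. \]
Each round multiplies $1+\max_i|S_i|$ by at most $K+1$, so every set $C_i(T)\cup\{i\}$ has at most $L$ elements. Until the proof of Theorem~\ref{thm:alg}, we assume that every empirical conditional entropy used by the algorithm is within $\gamma\le\kappa$ of its true value. We will also use that, by Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
I(X_i;X_{i'}\mid X_S)\ge\tfrac12\E\big[\Cov(X_i,X_{i'}\mid X_S)^2\big].
\end{equation}

There may be no round in which all nodes stop making progress. It is enough that the nodes of one blanket do so together.

\begin{lemma}\label{lem:quiet}
For each observed $j$ there is a round, which we call \emph{quiet for $j$}, at the start of which the following holds. For all $i\in\cN(j)\cup\{j\}$ and $|T|\le K$,
\begin{equation}\label{eq:quiet}
I(X_i;X_{i'}\mid X_S)\le3\kappa\qquad\text{whenever }S_i\subseteq S\text{ and }S\cup\{i'\}\subseteq C_i(T).
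\end{equation}
\end{lemma}
\begin{proof}
The sets $S_i$ only grow, so each $H(X_i\mid X_{S_i})$ is nonincreasing. Their sum over $\cN(j)\cup\{j\}$ lies in $[0,d+1]$, so in some round none of them drops by more than $\kappa$. The set chosen for $i$ has true conditional entropy within $2\gamma$ of the best candidate. Hence in this round $H(X_i\mid X_{S_i})-H(X_i\mid X_{C_i(T)})\le\kappa+2\gamma\le3\kappa$ for every $T$. This difference bounds the mutual information in \eqref{eq:quiet}.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $K=2^t$. In a round that is quiet for $j$, we have $\cN(j)\subseteq C_j(T)$ for some $T$ with $|T|<K$.
\end{lemma}
\begin{proof}
Suppose not. Put $i_0=j$, and for $b=1,\dots,K$ choose $i_b\in\cN(j)\setminus C_j(\{i_1,\dots,i_{b-1}\})$. These nodes are distinct, and $i_b\notin S_{i_a}$ whenever $a\le b$. Let
\[ A=\{i_0,\dots,i_K\},\qquad S=\Big(\bigcup_{i\in A}S_i\Big)\setminus A. \]
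Then $S_{i_e}\subseteq S\cup\{i_0,\dots,i_{e-1}\}$ for every $e$. For $a<b$, the chain rule and \eqref{eq:quiet}, applied to $i_e$ with $T=A\setminus\{i_e\}$, give
\[ I(X_{i_a};X_{i_b}\mid X_S)\le\sum_{e=0}^aI(X_{i_e};X_{i_b}\mid X_S,X_{i_0},\dots,X_{i_{e-1}})\le3K\kappa. \]
There are at most $K^2$ pairs $a<b$, so the sum over all pairs is at most $3K^3\kappa<\delta^2/2$.

On the other hand, each $i_b$ is joined to $j$ by a path of length at most $\ell$ with latent interior. These paths avoid $S$. So after conditioning on any value of $X_S$, the $2^t+1$ nodes of $A$ lie in a connected subgraph with at most $K\ell+1$ nodes. By Theorem~\ref{thm:cov}, their squared conditional covariances sum to at least $\delta^2$. By \eqref{eq:pinsker} the sum of the mutual informations is at least $\delta^2/2$, a contradiction.
\end{proof}

In an RBM every negative edge has an observed endpoint, and conditioning on that endpoint removes the edge. This is why a smaller $K$ suffices.

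\begin{lemma}\label{lem:coverrbm}
Let the model be an RBM and let $K=t+1$. In a round that is quiet for $j$, we have $\cN(j)\subseteq C_j(T)$ for some $T$ with $|T|<K$.
\end{lemma}
\begin{proof}
Let $U$ be the set of observed endpoints of negative edges in the component of $j$, so $|U|\le t$. We first claim that
\begin{equation}\label{eq:outside}
\cN(i)\subseteq S_i\cup U\qquad\text{for all }i\in(\cN(j)\cup\{j\})\setminus U.
\end{equation}
Indeed, put $S=S_i\cup U$ and suppose $i'\in\cN(i)\setminus S$. Given $X_S$, the nodes $i$ and $i'$ share a latent neighbor in a component with no negative edges. Theorem~\ref{thm:cov} and \eqref{eq:pinsker} give $I(X_i;X_{i'}\mid X_S)\ge\delta^2/2>3\kappa$. This contradicts \eqref{eq:quiet} with $T=U\cup\{i'\}$.

If $j\notin U$, take $T=U$. If $j\in U$, start from $U\setminus\{j\}$, and for each negative edge $jz$ add one neighbor of $z$ outside $U$, if there is one. The resulting set $T$ has at most $t$ elements. By \eqref{eq:outside}, the set $S=C_j(T)$ contains every neighbor of every such $z$ other than $j$. So given $X_S$, each negative edge in the component of $j$ ends at a latent leaf, and flipping that leaf makes the edge positive. A node $i'\in\cN(j)\setminus S$ would now contradict \eqref{eq:quiet} for the set $T\cup\{i'\}$, exactly as before.
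\end{proof}

\begin{theorem}\label{thm:alg}
Fix $t,\alpha,\beta,d,\ell$ and let $\epsilon,\zeta\in(0,1/2)$. Given $M=O(\epsilon^{-4}\log(n/\zeta))$ samples from a model in $\cM_t(\alpha,\beta,d,\ell)$, {\sc MergeBlankets} learns the potential to error $\epsilon$ with probability at least $1-\zeta$. It runs in time $O(n^{K+1}M)$, where $K=2^t$ in general and $K=t+1$ for RBMs. It can also be run with $O(n^{K+1})$ statistical queries of tolerance $\Omega(\epsilon^2)$. The implied constants depend only on $t,\alpha,\beta,d,\ell$.
\end{theorem}
\begin{proof}
Let $\gamma=c\epsilon^2$ for a small constant $c\le\kappa$. By Hoeffding's inequality and a union bound, with probability $1-\zeta$ the empirical probability of every pattern on at most $L$ observed nodes is accurate to within a small constant multiple of $\gamma$. The true probabilities are at least $(1+e^{2\beta})^{-L}$. Hence all conditional entropies are estimated to within $\gamma$, and each $f_i$ is within $\gamma$ of $\artanh\E[X_i\mid X_{S_i}]$ everywhere.

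Fix $j$ and write $X_{-j}$ for the other observed spins. By Lemma~\ref{lem:quiet} and Lemma~\ref{lem:cover} or~\ref{lem:coverrbm}, in some round a candidate $C_j(T)$ contains $\cN(j)$. Its conditional entropy is $H(X_j\mid X_{-j})$. The set chosen in that round is at most $2\gamma$ worse, and later rounds only enlarge it. So the final set satisfies $H(X_j\mid X_{S_j})-H(X_j\mid X_{-j})\le2\gamma$, and Pinsker's inequality gives
\[ \E\Big[\big(\E[X_j\mid X_{-j}]-\E[X_j\mid X_{S_j}]\big)^2\Big]\le4\gamma. \]
The difference inside depends on at most $L+d$ spins, and every pattern on them has probability bounded below by a constant. So the difference is $O(\sqrt\gamma)$ everywhere. Both means lie in $[-\tanh\beta,\tanh\beta]$, where $\artanh$ is Lipschitz, and
\[ \artanh\E[X_j\mid X_{-j}=x_{-j}]=\sum_{S\ni j}\hat p(S)\chi_{S\setminus\{j\}}(x). \]
Thus $f_j$ is within $O(\sqrt\gamma)$ of this function everywhere, and so is each of its Fourier coefficients. For small $c$ the error is at most $\epsilon$.

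There are $R=O(1)$ rounds. Each examines $O(n^{K+1})$ pairs $(i,T)$, and each pair needs the probabilities of at most $2^L=O(1)$ patterns. Each probability costs time $O(M)$ or one statistical query. The output has $O(n)$ nonzero coefficients, since $f_i$ depends only on $x_{S_i}$.
\end{proof}

\begin{remark}
The analysis is unchanged if any set of spins is flipped. So in Theorem~\ref{thm:alg} one may take $t$ to be the largest \emph{frustration index} of a component, that is, the least number of negative edges that remain in it after such a change of signs.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{Aizenman}
Michael Aizenman.
\newblock Translation invariance and instability of phase coexistence in the two dimensional Ising system.
\newblock {\em Communications in Mathematical Physics}, 73:83--94, 1980.

\bibitem{BCOST}
Eric Blais, Cl\'ement Canonne, Igor Oliveira, Rocco Servedio, and Li-Yang Tan.
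\newblock Learning circuits with few negations.
\newblock In {\em APPROX-RANDOM}, 2015.

\bibitem{BFJKMR}
Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven Rudich.
\newblock Weakly learning DNF and characterizing statistical query learning using Fourier analysis.
\newblock In {\em STOC}, 1994.

\bibitem{BMV}
Andrej Bogdanov, Elchanan Mossel, and Salil Vadhan.
\newblock The complexity of distinguishing Markov random fields.
\newblock In {\em APPROX-RANDOM}, 2008.

\bibitem{Bresler}
Guy Bresler.
\newblock Efficiently learning Ising models on arbitrary graphs.
\newblock In {\em STOC}, 2015.

\bibitem{BB}
Guy Bresler and Rares-Darius Buhai.
\newblock Learning restricted Boltzmann machines with sparse latent variables.
\newblock In {\em NeurIPS}, 2020. arXiv:2006.04166.

\bibitem{BKM}
Guy Bresler, Frederic Koehler, and Ankur Moitra.
\newblock Learning restricted Boltzmann machines via influence maximization.
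\newblock In {\em STOC}, 2019. arXiv:1805.10262.

\bibitem{CM}
Sitan Chen and Ankur Moitra.
\newblock Beyond the low-degree algorithm: mixtures of subcubes and their applications.
\newblock In {\em STOC}, 2019. arXiv:1803.06521.

\bibitem{Fallat}
Shaun Fallat, Steffen Lauritzen, Kayvan Sadeghi, Caroline Uhler, Nanny Wermuth, and Piotr Zwiernik.
\newblock Total positivity in Markov structures.
\newblock {\em The Annals of Statistics}, 45(3):1152--1184, 2017.

\bibitem{FKG}
Cees Fortuin, Pieter Kasteleyn, and Jean Ginibre.
\newblock Correlation inequalities on some partially ordered sets.
\newblock {\em Communications in Mathematical Physics}, 22:89--103, 1971.

\bibitem{FD}
Daniel Freedman and Petros Drineas.
\newblock Energy minimization via graph cuts: settling what is possible.
\newblock In {\em CVPR}, 2005.

\bibitem{FV}
Sacha Friedli and Yvan Velenik.
\newblock {\em Statistical Mechanics of Lattice Systems}.
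\newblock Cambridge University Press, 2017.

\bibitem{Goel}
Surbhi Goel.
\newblock Learning restricted Boltzmann machines with arbitrary external fields.
\newblock arXiv:1906.06595, 2019.

\bibitem{GKK}
Surbhi Goel, Adam Klivans, and Frederic Koehler.
\newblock From Boltzmann machines to neural networks and back again.
\newblock In {\em NeurIPS}, 2020. arXiv:2007.12815.

\bibitem{HKM}
Linus Hamilton, Frederic Koehler, and Ankur Moitra.
\newblock Information theoretic properties of Markov random fields, and their algorithmic applications.
\newblock In {\em NIPS}, 2017.

\bibitem{Higuchi}
Yasunari Higuchi.
\newblock On the absence of non-translation invariant Gibbs states for the two-dimensional Ising model.
\newblock In {\em Random Fields (Esztergom, 1979)}. North-Holland, 1981.

\bibitem{KR}
Samuel Karlin and Yosef Rinott.
\newblock Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions.
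\newblock {\em Journal of Multivariate Analysis}, 10(4):467--498, 1980.

\bibitem{Kearns}
Michael Kearns.
\newblock Efficient noise-tolerant learning from statistical queries.
\newblock {\em Journal of the ACM}, 45(6):983--1006, 1998.

\bibitem{KM}
Adam Klivans and Raghu Meka.
\newblock Learning graphical models using multiplicative weights.
\newblock In {\em FOCS}, 2017.

\bibitem{Markov}
A.~A. Markov.
\newblock On the inversion complexity of a system of functions.
\newblock {\em Journal of the ACM}, 5(4):331--334, 1958.

\bibitem{Sly}
Allan Sly.
\newblock Computational transition at the uniqueness threshold.
\newblock In {\em FOCS}, 2010.

\bibitem{Valiant}
Gregory Valiant.
\newblock Finding correlations in subquadratic time, with applications to learning parities and juntas.
\newblock In {\em FOCS}, 2012.

\bibitem{Yang}
Chen-Ning Yang.
\newblock The spontaneous magnetization of a two-dimensional Ising model.
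\newblock {\em Physical Review}, 85(5):808--816, 1952.

\end{thebibliography}
\end{document}
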